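# LocMix: Exact Recovery on Almost All Supports for Arbitrarily Ill-Conditioned Sensing Matrices by a Local Mixer

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time guarantees for exact sparse recovery ask the sensing matrix to be incoherent, well conditioned or algebraically structured. We show that on typical supports none of this is needed. For every $\delta>0$ there is a $\gamma>0$ with the following property. If most sets of $n^{1-\gamma}$ columns of an $n$-column matrix are linearly independent, then a polynomial-time decoder exactly recovers *every* signal on almost every support of size $n^{1-\delta}$. The mutual coherence may be exponentially close to one, and the coefficients may be chosen adversarially after the support. The decoder rests on a structure theorem: after one left preconditioning, all near-dependencies among few columns are confined to a graph of small degree. We build from this graph a sparse right preconditioner, LocMix, and run reweighted basis pursuit on the preconditioned matrix. In particular, every maximum distance separable code of constant rate over the rationals can be decoded efficiently from $n^{1-\delta}$ randomly located errors.

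## 1 Introduction

Compressed sensing asks for a sparse vector $x$ given

$$y=Ax,\qquad A\in\mathbb R^{p\times n},\quad p<n. \tag{1}$$

If any $p$ columns of $A$ are independent, then $y$ determines every $x$ with at most $p/2$ nonzero entries (Donoho & Elad, 2003). Finding $x$ efficiently is another matter. The usual guarantees require restricted isometry (Candès & Tao, 2005) or a small mutual coherence $\mu(A)$, the largest absolute correlation between two columns.

The authors of DogRot (Anonymous, n.d.) point out that matrices from imaging, channel modeling and genetics violate these requirements badly. Their *highly ill-conditioned matrices* (HIMs) have a large constant aspect ratio $n/p$ and many nearly parallel columns. They propose to multiply $A$ on the right by a square *mixer* that lowers the coherence and approximately preserves sparsity. They report empirical gains but give no recovery guarantee. This leaves open the question behind their work: can preconditioning make exact support recovery tractable for an arbitrary HIM?

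We answer yes, for noiseless measurements, almost all supports and almost linear sparsity. We compute an invertible left preconditioner $P$, called a *projector*, and a rectangular mixer $Q$ with a bounded number of nonzeros per column. They turn (1) into

$$Py=(PAQ)z,\qquad x=Qz. \tag{2}$$

A sequence of weighted $\ell_1$ minimizations over (2) then returns $x$ exactly. The only assumption is that large random sets of columns are linearly independent, which even a decoder that is told the support would need. To our knowledge, the best previous polynomial-time guarantee for arbitrary signals and arbitrary matrices of this kind, at constant aspect ratio, covered sparsity $O(\log n)$. We reach $n^{1-\delta}$ for every $\delta>0$.

## 2 Background: Sparse Recovery Without Conditioning Assumptions

We first describe the matrices that we treat and then review related work.

### 2.1 Identifiable Sensing Matrix

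**Definition 2.1 (Identifiable Matrix).** A matrix is *$r$-identifiable* if a uniformly random set of $\lceil r\rceil$ of its columns is linearly independent with probability at least $0.9$.

The definition places no bound on angles or singular values.

**Example 2.2.** Fix an integer $\alpha\ge2$. Take the $n=\alpha p$ columns $e_c+\varepsilon g_{c,j}$, where $c\le p$, $j\le\alpha$, and the $g_{c,j}$ are generic vectors of norm at most one. Any $p$ columns are independent.

No projector lowers the coherence appreciably. Indeed, if $c$ maximizes $\|Pe_c\|$, then $\|P\|\le\sqrt p\,\|Pe_c\|$, so $\mu(PA)\ge1-2p\varepsilon^2$. Moreover, a random support of size much larger than $\sqrt p$ contains two columns with the same $c$. For small $\varepsilon$, basis pursuit fails on their difference. Our theorem covers this matrix for every $\varepsilon>0$.

### 2.2 Prior Arts

Coherence reduction by projectors goes back to Elad (2007). DogRot and Feng (2026) also act on the right. On random supports, basis pursuit reaches almost linear sparsity when the coherence and the spectral norm are small (Tropp, 2008; Candès & Plan, 2009; Barg et al., 2013). These conditions exclude HIMs. For a general matrix, finding a sparsest solution is NP-hard (Natarajan, 1995). Guessing $p$ columns that contain a support of size $k$ (Prange, 1962) takes about $(n/p)^k$ trials, which gives the $O(\log n)$ bound above.

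The closest results concern prediction in sparse regression. Kelner et al. (2022) prove lower bounds against square preconditioners. Kelner et al. (2023) enlarge the dictionary with orthonormal bases of small sets of columns and thereby handle a few outlying eigenvalues. Our mixer has this form. Chandrasekaran et al. (2025) obtain small prediction error in polynomial time for arbitrary designs and random supports, from $\mathrm{poly}(k,\log n)$ rows. Small prediction error does not identify the support of a signal measured by a HIM.

Several of our tools are borrowed:

- The projector is a subspace version of radial isotropic position (Barthe, 1998; Forster, 2002; Dvir & Hu, 2016), computed by a determinant potential as in Garg et al. (2018).
- Random errors form small clusters in sparse graphs. This underlies the analysis of low-density quantum codes by Kovalev & Pryadko (2013), and Bravyi & Haah (2013) decode such clusters at several scales.
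- Reweighted $\ell_1$ minimization is due to Candès et al. (2008).

In the coding results the sparse graph is given. Our main point is that every identifiable matrix has one, and that it suffices for exact decoding.

## 3 Localizing Ill-Conditioning via Preconditioning

### 3.1 Main Result and Some Insights

**Theorem 3.1 (Exact Recovery).** *For every $\delta\in(0,1)$ there are $\gamma>0$ and $n_0$ such that the following holds. Let $A\in\mathbb Q^{p\times n}$ be $n^{1-\gamma}$-identifiable, with $n\ge n_0$. With probability at least $1-2^{-n}$, a randomized preprocessing of $A$ produces a deterministic decoder with this property:*

*For each $k\le n^{1-\delta}$ and all but an $n^{-\delta/5}$ fraction of the $k$-subsets $S\subseteq[n]$, the decoder maps $Ax$ to $x$ for every rational $x$ supported in $S$.*

*For fixed $\delta$, preprocessing and decoding take time polynomial in the bit length of their inputs.*

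Example 2.2 shows that a projector cannot remove near-dependencies. It can, however, make them local. We choose $P$ so that no direction is typically close to the span of a random set of columns. That span contains the difference of two nearly parallel columns whenever it contains both, however small the difference is. One condition therefore controls cancellations at all scales.

It follows that each column takes part in few small near-dependencies. The mixer orthogonalizes them, and a random support breaks into clusters of bounded size. The decoder alternates a linear program, which separates the clusters, with an exhaustive search inside each cluster.

**Conventions.** Set

$$\ell=\lceil9/\delta\rceil,\qquad m=\ell^2,\qquad L=(m+1)\ell,\qquad D_j=100^jL,\qquad D=D_{m+1}.$$

Small positive rationals $\beta,\tau,\gamma$ are chosen in this order as functions of $\delta$, and then $n$ is taken large. The letter $C$ denotes constants that depend on $\delta$ but not on $\tau$ or $\gamma$. The same holds for the constant in $n^{O(\gamma)}$, a notation that absorbs constant and logarithmic factors.

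Let $\eta$ be the largest power of $1/2$ not exceeding $n^{-\gamma}/16$. A *random set of density $\eta$* contains each index independently with probability $\eta$.

Write $B=PA$. For $T\subseteq[n]$, let $E_T$ be the span of the columns of $B$ indexed by $T$, and let $\Pi_T$ be the orthogonal projection onto it. The vector $h_T$ agrees with $h$ on $T$ and vanishes elsewhere. Unmarked norms are Euclidean or operator norms.

### 3.2 The Local Mixer

#### 3.2.1 The Projector

**Lemma 3.2 (Spreading Random Spans).** *In randomized polynomial time, with failure probability at most $2^{-n}$, one can compute an invertible rational $P$ such that a random set $R$ of density $\eta$ satisfies $\mathbb E\,\Pi_R\preceq\frac12I$.*

Appendix A gives the proof. We fix such a $P$ from now on. The lemma has a deterministic consequence.

**Lemma 3.3 (Bessel Inequality).** *For all pairwise disjoint sets $T_1,\dots,T_s\subseteq[n]$,*

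$$\sum_a\eta^{|T_a|}\,\Pi_{T_a}\preceq I. \tag{3}$$

*Proof.* Let $\lambda$ be the top eigenvalue of the left side, with unit eigenvector $v$. Put $Z=\sum_a\mathbf 1[T_a\subseteq R]\,\Pi_{T_a}v$, which lies in $E_R$. The indicators are independent, so $\mathbb EZ=\lambda v$ and $\mathbb E\|Z\|^2\le\lambda^2+\lambda$. By Cauchy–Schwarz,

$$\lambda=\mathbb E\langle Z,\Pi_Rv\rangle\le\sqrt{(\lambda^2+\lambda)/2}.$$

Hence $\lambda\le1$. $\square$

#### 3.2.2 The Effect of the Projector: Near-Dependencies Become Local

Two vertex sets of a graph are *separated* if they are disjoint and no edge joins them. Otherwise they *touch*.

**Theorem 3.4 (Locality).** *One can compute in polynomial time a graph on $[n]$ of maximum degree $n^{O(\gamma)}$ with the following properties.*

*(a) If $T,U$ are separated and $|T|,|U|\le L$, then $\|\Pi_T\Pi_U\|\le\tau$.*

*(b) If $W_1,\dots,W_s$ are mutually separated, have total size at most $L$, and $u_j\in E_{W_j}$, then $\sum_j\|u_j\|\le2\sqrt L\,\|\sum_ju_j\|$.*

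Appendix B gives the proof. Part (a) concerns whole spans, so it also covers the tiny residuals left by cancellation inside $T$ or $U$.

From here on, distances, connected components and the balls $\mathcal B(i,d)$ refer to this graph.

#### 3.2.3 The Effect of the Mixer: A Local Null Space Property

**Definition 3.5 (LocMix).** A *cell* is a connected set of at most $L$ vertices. For each cell $T$, apply Gram–Schmidt to its columns in $B$. Discard zero vectors, and scale the rest by powers of two to have norms in $[\frac12,1]$. This gives an orthogonal basis $BQ_T$ of $E_T$, where the columns of $Q_T$ are supported in $T$. The *local mixer* $Q$ is the concatenation of all blocks $Q_T$, and $\Phi=PAQ$.

The mixer has $n^{1+O(\gamma)}$ columns. For a coefficient vector $z$, let $z_{[T]}$ be its restriction to the block of a cell $T$, and let $z_{[H]}$ be its restriction to the blocks of a family $H$ of cells. By construction,

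$$\|\Phi z_{[T]}\|\le\|z_{[T]}\|_1\le2\sqrt L\,\|\Phi z_{[T]}\|. \tag{4}$$

**Theorem 3.6 (Good Supports).** *With probability at least $1-n^{-\delta/4+O(\gamma)}$, a random set $S$ of density $2n^{-\delta}$ is* good, *meaning that the following hold.*

- **(G1)** *Every cell that meets $S$ indexes linearly independent columns of $A$.*
- **(G2)** *Link two elements of $S$ when their distance is at most $D$. Each resulting cluster has at most $\ell$ elements.*
- **(G3)** *For every $c\in\ker\Phi$ there are numbers $\nu_i\ge0$, $i\in S$, with $\sum_i\nu_i\le C\tau\|c\|_1$, such that*
$$\|\Pi_U\Phi c_{[H]}\|\le\nu_i \tag{5}$$
*whenever $i\in S$, $|U|\le L$, and $H$ is a family of cells inside $\mathcal B(i,D)$ that includes every cell touching $U$.*

Appendix C gives the proof. The usual null space property fails for $\Phi$, because overlapping cells are exactly dependent. Property (G3) replaces it: a combination that cancels globally must nearly cancel locally around the support. Goodness depends on $S$ alone, which is why the coefficients may be adversarial.

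### 3.3 The Decoder

The decoder keeps a tentative support $J$ and charges less for the cells that are components of $J$. In each round it rebuilds $J$ from scratch, so wrong indices do not accumulate.

---

**Algorithm 1** Sparse recovery with LocMix

**Input** $y$, $P$, $Q$, the graph, and a number of rounds.

Start from $J=\emptyset$. In each round:

1. Compute a minimizer $z$ of $\beta\|z^0\|_1+\|z^1\|_1$ subject to $\Phi z=Py$. Here $z^0$ is the restriction of $z$ to the blocks of the components of $J$, and $z^1=z-z^0$.
2. For each scale $d\in\{D_1,\dots,D_m\}$:
   - For each $t\in[n]$, let $H_t$ be the family of cells inside $\mathcal B(t,10d)$, and put $y_t=\Phi z_{[H_t]}$.
   - Give $t$ the score $\max\|\Pi_Ty_t\|$, taken over the cells $T\ni t$.
   - Call $t$ a *leader* if it has the highest score in $\mathcal B(t,3d)$, with ties broken by index.
   - For each leader $t$, choose $T_t\subseteq\mathcal B(t,d)$ with $|T_t|\le\ell$ that maximizes $\|\Pi_{T_t}y_t\|$.
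3. Replace $J$ by $J^+$, the union of the sets $T_t$ over all scales and leaders.

**Output** $Qz$ from the last round.

---

Fix a good set $S$ and a real vector $x$ supported in $S$, and let $y=Ax$. Call $J$ *admissible* if every component of $J\cup S$ is a cell. By (G2), the empty set is admissible.

For admissible $J$ and $h$ supported in $J\cup S$, define

$$\|h\|_J=\sum_U\|Bh_U\|,\qquad e(J)=\min_{\operatorname{supp}x'\subseteq J}\|x-x'\|_J, \tag{6}$$

where $U$ runs over the components of $J\cup S$. Let $\operatorname{lift}(h)$ be the coefficient vector whose block $U$ represents $Bh_U$, for each such $U$, and whose other blocks vanish. Then $\Phi\operatorname{lift}(h)=Bh$ and $\|\operatorname{lift}(h)\|_1\le2\sqrt L\,\|h\|_J$.

**Lemma 3.7 (Global Step).** *Let $J$ be admissible, let $z$ be computed in Step 1, and put $h=x-Qz^0$. Then*

$$\|h\|_J+\|z^1\|_1\le C\,e(J).$$

*If $e(J)=0$, then $Qz=x$.*

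**Theorem 3.8 (Contraction).** *If $J$ is admissible, then $J^+$ is admissible and $e(J^+)\le e(J)/2$.*

Appendices D and E give the proofs. The linear program loses a constant factor, and the local search gains a factor of order $\tau$.

*Proof of Theorem 3.1.* Let $S$ be good. Lemma 3.7 with $J=S$ shows that $y$ determines $x$ among the vectors supported in $S$. So the columns indexed by $S$ are independent, and $x$ has bit length polynomial in that of $(A,y)$.

We have $e(J)=\sum_U\operatorname{dist}(Bx_U,E_{J\cap U})$. Each term is the square root of a rational number of polynomial bit length. Hence there is a fixed polynomial $q$ in the input length such that $e(\emptyset)\le2^q$, and every nonzero $e(J)$ exceeds $2^{-q}$.

By Theorem 3.8, $e(J)=0$ after $2q$ rounds. By Lemma 3.7, the next round gives $Qz=x$. Each round solves a linear program with the same constraints and compares polynomially many rational squared norms. The running time is therefore polynomial.

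Finally, a random set of density $2n^{-\delta}$ has at least $n^{1-\delta}$ elements except with probability $e^{-n^{1-\delta}/4}$. In that case a uniform $k$-subset of it is a uniform $k$-subset of $[n]$. The decoder succeeds on every subset of a good set. For small $\gamma$, Theorem 3.6 thus bounds the exceptional fraction by $n^{-\delta/5}$. $\square$

## 4 Applications

### 4.1 A Characterization of Tractable Matrices

If the columns indexed by $S$ are dependent, no decoder recovers all signals on $S$. Theorem 3.1 therefore gives an equivalence.

**Corollary 4.1.** *For a sequence of rational matrices with $n\to\infty$ columns, the following are equivalent.*

*(i) For every $\delta\in(0,1)$, a $1-o(1)$ fraction of the sets of $\lfloor n^{1-\delta}\rfloor$ columns are linearly independent.*

*(ii) For every $\delta\in(0,1)$, a polynomial-time decoder, obtained by randomized polynomial-time preprocessing, recovers all rational signals on a $1-o(1)$ fraction of the supports of size $\lfloor n^{1-\delta}\rfloor$.*

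On this scale, efficient recovery with an unknown support is possible exactly when recovery with a known support is possible.

### 4.2 Ill-Conditioned Sensing

Condition (i) holds for every HIM with bounded aspect ratio and columns in general position.

It also allows small exact dependencies. Cartesian sampling with a separable basis leads to matrices of the form $A_1\otimes A_2$, where each factor has $\sqrt n$ columns and $A_2$ is invertible. Such a matrix is row equivalent to $\sqrt n$ disjoint copies of $A_1$. Suppose that any $\kappa\sqrt n$ columns of $A_1$ are independent, for a constant $\kappa>0$. With probability $1-o(1)$, a random set of $\kappa n/2$ columns has at most $\kappa\sqrt n$ in each copy. So (i) holds.

### 4.3 Error Correction

Take $A$ to be a parity-check matrix and $y$ a syndrome. Theorem 3.1 says that a linear code over $\mathbb Q$ that corrects $n^{1-\gamma}$ random erasures can be decoded efficiently from $n^{1-\delta}$ errors with random locations and arbitrary values. This includes every maximum distance separable code of fixed rate below one. The analogous task for random codes over $\mathbb F_2$ is believed to be hard (Alekhnovich, 2003).

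## 5 Conclusion

A projector and a sparse mixer suffice for exact recovery on almost all supports, at almost linear sparsity, however ill-conditioned the matrix is. They work by making near-dependencies local, and the coherence need not decrease at all.

The result has limits. It assumes exact measurements, and Example 2.2 shows that no noise level can be tolerated uniformly over identifiable matrices. The constants are large and $\gamma$ is very small, so we make no claim of practical performance. We have not reached linear sparsity at constant aspect ratio, nor treated arbitrary polynomial aspect ratios.

# Appendix

## A Proof of Lemma 3.2

Multiply $A$ by a scalar to make it integral. Draw disjoint sets $R_1,\dots,R_8$ by placing each index, independently, in $R_j$ with probability $\eta$ for each $j$. Their union has expected size at most $n^{1-\gamma}/2$, so its size is at most $n^{1-\gamma}$ with probability $1-o(1)$. Let $\mathcal I$ be the event that it indexes independent columns. By identifiability, $\mathbb P(\mathcal I)\ge3/4$.

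On $\mathcal I$, let $X_j$ be the submatrix of $A$ indexed by $R_j$. Complete these columns to a basis of $\mathbb R^p$ with a matrix $X_0$ of standard unit vectors, chosen by a fixed rule. Define

$$\Psi(P)=\mathbb E\Big[\sum_{j=0}^8\log\det(X_j^\top P^\top PX_j)\,\Big|\,\mathcal I\Big]-\log\det(P^\top P).$$

By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Since $[X_0,\dots,X_8]$ is integral and nonsingular, this gives $\Psi\ge0$. By Hadamard's inequality, $\Psi(I)$ is at most polynomial in the input length.

Let $M=\mathbb E[\Pi_{R_1}\mid\mathcal I]$, which is the same for $R_2,\dots,R_8$ by symmetry. Suppose that a unit vector $v$ has $v^\top Mv\ge1/4$, and replace $P$ by $(I-\frac12vv^\top)P$. This has three effects:

- For $j\ge1$, the $j$th determinant is multiplied by $1-\frac34\|\Pi_{R_j}v\|^2$.
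- The determinant for $j=0$ does not increase.
- $\det(P^\top P)$ is divided by $4$.

Thus $\Psi$ changes by at most $-8\cdot\frac34\cdot\frac14+\log4<-\frac1{10}$. Starting from $P=I$, only polynomially many such updates can occur.

At each step, estimate $M$ to within $0.01$ in operator norm from fresh samples. By Hoeffding's inequality, polynomially many samples make all estimates accurate except with probability $2^{-n}$. Stop if the estimate is $\preceq0.3I$. Otherwise an approximate top eigenvector, rounded to an integer vector with $O(\log p)$ bits per entry, gives a valid direction $v$ with $vv^\top$ rational. The bit length of $P$ stays polynomial.

At termination $M\preceq\frac13I$. Therefore

$$\mathbb E\,\Pi_{R_1}\preceq\big(\tfrac13\mathbb P(\mathcal I)+1-\mathbb P(\mathcal I)\big)I\preceq\tfrac12I.\qquad\square$$

## B Proof of Theorem 3.4

Put $\tau_0=\tau/(4L)$. Call a nonempty set of at most $2L$ indices *inseparable* if every partition into two nonempty parts $T,T'$ has $\|\Pi_T\Pi_{T'}\|>\tau_0$. Join two indices when some inseparable set contains both. Enumerating the sets and testing rational matrices for positive semidefiniteness takes polynomial time.

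**Degree.** Given $T$ with $|T|\le2L$, take a maximal disjoint family of sets $T'$ with $|T'|\le2L$ and $\|\Pi_T\Pi_{T'}\|>\tau_0$. If it has $s$ members, then (3) gives

$$s\tau_0^2\le\sum_{T'}\operatorname{tr}(\Pi_T\Pi_{T'})\le2L\eta^{-2L}.$$

The union $N(T)$ of the family therefore has size at most $h_0=4L^2\eta^{-2L}\tau_0^{-2}$.

Let $U$ be inseparable and $\emptyset\ne T\subsetneq U$. By maximality, $U\setminus T$ meets $N(T)$. Every inseparable set containing $i$ can thus be grown from $\{i\}$ by repeatedly adding an element of $N(T)$, where $T$ is the current set. There are at most $2Lh_0^{2L}$ such sets, so the degree is $n^{O(\gamma)}$.

**Near-orthogonality.** Take a set of at most $2L$ indices. Split it recursively along partitions with $\|\Pi_T\Pi_{T'}\|\le\tau_0$ until all parts are inseparable. Each part is a clique. If $v_a$ lies in the span of part $a$, then $|\langle v_a,v_b\rangle|\le\tau_0\|v_a\|\|v_b\|$ for $a\ne b$. Hence

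$$\Big\|\sum_av_a\Big\|^2\ge(1-2L\tau_0)\sum_a\|v_a\|^2\ge\frac1{4L}\Big(\sum_a\|v_a\|\Big)^2. \tag{7}$$

For (b), split $\bigcup_jW_j$. Each part lies in a single $W_j$. Expand each $u_j$ over its parts, and apply (7) and the triangle inequality.

For (a), split $T\cup U$. Each part lies in $T$ or in $U$. Expand unit vectors $v\in E_T$ and $v'\in E_U$ over their parts. By (7), $|\langle v,v'\rangle|\le\tau_0(2\sqrt L)^2=\tau$. $\square$

## C Proof of Theorem 3.6

Put $\epsilon=2n^{-\delta}$ and $\theta=n^{-\delta/4}$. Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$. Let $\mathcal N_i$ index those whose cell lies inside $\mathcal B(i,D)$.

Each cell meets $n^{O(\gamma)}$ others, so the cells can be divided into $n^{O(\gamma)}$ families of disjoint sets. Apply (3) to each family. Together with the degree bound, this gives a number $K=n^{O(\gamma)}$ such that:

- $\Phi\Phi^\top\preceq KI$;
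- $|\mathcal B(i,D)|\le K$ and $|\mathcal N_i|\le K$ for all $i$;
- each column belongs to at most $K$ of the sets $\mathcal N_i$.

In particular, $N\le nK\le n^2$.

**Property (G1).** By Appendix A, a random set of density $\eta$ indexes independent columns with probability at least $3/4$. If there are $s$ disjoint dependent cells, then $(1-\eta^L)^s\ge3/4$, so $s\le\eta^{-L}$. Every dependent cell meets a maximal such family. Hence at most $LK\eta^{-L}$ indices lie in dependent cells. The set $S$ avoids them except with probability $n^{-\delta+O(\gamma)}$.

**Property (G2).** A larger cluster contains $\ell+1$ distinct indices, each after the first lying within distance $D$ of an earlier one. This has probability at most $n(\ell K\epsilon)^\ell\le n^{1-\delta\ell/3}\le n^{-2}$.

**Property (G3).** Write $\Gamma=\Phi^\top\Phi=\Gamma^{\rm s}+\Gamma^{\rm w}$. The strong part $\Gamma^{\rm s}$ keeps the entries larger than $\theta$ in absolute value, and the weak part $\Gamma^{\rm w}$ keeps the rest. Every row of $\Gamma$ has squared norm at most $K$. So every row of $\Gamma^{\rm s}$ has at most $K/\theta^2$ nonzero entries and $\ell_1$ norm at most $K/\theta$.

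*Strong entries.* Let $\mathcal N_i^+$ be the set of $b$ such that $\Gamma^{\rm s}_{ab}\ne0$ for some $a\in\mathcal N_i$. It contains $\mathcal N_i$, since $\Gamma_{aa}\ge1/4$. A given $b$ lies in at most $K^2/\theta^2$ of these sets. Except with probability $N(\epsilon K^2/\theta^2)^\ell\le n^{-1}$,

$$\text{every }b\text{ lies in }\mathcal N_i^+\text{ for at most }\ell\text{ indices }i\in S. \tag{8}$$

*Weak entries.* Put $f_i(c)=\sum_{a\in\mathcal N_i}|(\Gamma^{\rm w}c)_a|$ and $\xi_i=\mathbf 1[i\in S]$. For $c\in\ker\Phi$ we have $\Gamma^{\rm w}c=-\Gamma^{\rm s}c$. Hence

$$\epsilon\sum_{i=1}^nf_i(c)\le\epsilon K\|\Gamma^{\rm s}c\|_1\le\frac{\epsilon K^2}{\theta}\|c\|_1. \tag{9}$$

To bound the fluctuation we use two standard facts. First, for fixed $g_i\in\mathbb R^N$ and independent random signs $\sigma_i$, symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

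$$\mathbb E\sup_{\|c\|_1\le1}\Big|\sum_i(\xi_i-\epsilon)\,|\langle g_i,c\rangle|\Big|\le4\,\mathbb E\Big\|\sum_i\sigma_i\xi_ig_i\Big\|_\infty .$$

Second, suppose that each of $N\ge2$ variables is a sum of independent centered terms bounded by $\theta$, with total variance at most $v$. By Bernstein's inequality, their largest absolute value has mean $O(\sqrt{v\log N}+\theta\log N)$ (Boucheron et al., 2013, Chapter 2).

For each $t\le K$, let $g_i$ be the row of $\Gamma^{\rm w}$ indexed by the $t$th element of $\mathcal N_i$, or zero if there is none. Each row is used at most $K$ times, so $v\le\epsilon K^2$. Summing over $t$ and adding (9),

$$\mathbb E\sup_{c\in\ker\Phi,\ \|c\|_1\le1}\ \sum_{i\in S}f_i(c)\le\frac{\epsilon K^2}\theta+CK\big(K\sqrt{\epsilon\log N}+\theta\log N\big)\le n^{-\delta/4+O(\gamma)}.$$

By Markov's inequality, except with probability $n^{-\delta/4+O(\gamma)}$,

$$\sum_{i\in S}f_i(c)\le\tau\|c\|_1\qquad\text{for all }c\in\ker\Phi. \tag{10}$$

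*Combining the two.* Assume (8) and (10). For $c\in\ker\Phi$, set

$$\nu_i=4L\Big(f_i(c)+\tau\sum_{b\in\mathcal N_i^+}|c_b|\Big).$$

Then $\sum_{i\in S}\nu_i\le4L(1+\ell)\tau\|c\|_1$.

Take $i,U,H$ as in (G3), and write $b\in H$ when the cell of column $b$ belongs to $H$. The components of $U$ are cells in $H$. Let $a$ be a column in the block of one of them, so that $a\in\mathcal N_i$. Since $\Phi c=0$,

$$-\langle\phi_a,\Phi c_{[H]}\rangle=\sum_{b\notin H}\Gamma_{ab}c_b=(\Gamma^{\rm w}c)_a-\sum_{b\in H}\Gamma^{\rm w}_{ab}c_b+\sum_{b\notin H}\Gamma^{\rm s}_{ab}c_b .$$

Only indices $b\in\mathcal N_i^+$ contribute to the last two sums. In the first of them, the matrix entries are at most $\theta\le\tau$ in absolute value. In the second they are at most $\tau$ by Theorem 3.4(a), because cells outside $H$ are separated from $U$. Thus $|\langle\phi_a,\Phi c_{[H]}\rangle|\le\nu_i/(4L)$.

By Theorem 3.4(b) and (4), every unit vector of $E_U$ is a combination of these columns $\phi_a$ with coefficients of $\ell_1$ norm at most $4L$. This proves (5). $\square$

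## D Proof of Lemma 3.7

Put $\hat x=Qz^0$, which is supported in $J$. Call a component of $J\cup S$ *active* if it meets $S$. Each inactive component is also a component of $J$. Define

$$a=\sum_{U\text{ active}}\|Bh_U\|,\qquad b=\sum_{U\text{ inactive}}\|Bh_U\|,\qquad g=\|z^1\|_1 .$$

Feasibility gives $\Phi z^1=Bh$. Hence

$$c=z^1-\operatorname{lift}(h)\in\ker\Phi,\qquad\|c\|_1\le g+2\sqrt L\,(a+b). \tag{11}$$

**Using (G3).** For an active $U$, choose $i\in U\cap S$, and let $H$ be the family of cells touching $U$. These cells lie in $\mathcal B(i,2L)$. No other component of $J\cup S$ belongs to $H$, so $\Phi c_{[H]}=\Phi z^1_{[H]}-Bh_U$. By (5),

$$\|Bh_U\|\le\nu_i+\|z^1_{[H]}\|_1.$$

A cell touches at most $\ell$ active components, because their chosen indices are within distance $3L$ of each other and (G2) applies. Summing over $U$ gives $a\le\ell g+C\tau(g+a+b)$. For small $\tau$ it follows that

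$$a\le C_1(g+\tau b), \tag{12}$$

where the integer $C_1$ depends only on $\delta$, and not on $\beta$ or $\tau$.

**Using optimality.** Let $x'$ attain $e=e(J)$. We may take $x'$ to vanish on the inactive components. Let $z'$ represent $Bx'_V$ in block $V$, for each component $V$ of $J$. Then $z'+\operatorname{lift}(x-x')$ is feasible, so

$$g+\beta\|z^0\|_1\le\beta\|z'\|_1+2\sqrt L\,e .$$

On inactive components, $z'$ vanishes and $z^0$ has $\ell_1$ norm at least $b$. For an active $U$, (4) and Theorem 3.4(b) give

$$\sum_{V\subseteq U}\|(z^0-z')_{[V]}\|_1\le4L\|B(\hat x-x')_U\|\le4L\big(\|Bh_U\|+\|B(x-x')_U\|\big).$$

Therefore

$$g+\beta b\le4L\beta(a+e)+2\sqrt L\,e. \tag{13}$$

Choose $\beta=1/(8LC_1)$ and require $\tau\le\beta$. By (12), $4L\beta a\le(g+\beta b)/2$. So (13) gives $g+\beta b\le Ce$, and then (12) gives $a+b+g\le Ce$.

If $e=0$, then $z^1=0$ and $Bh_U=0$ for every component $U$. On inactive components, (4) forces $z_{[U]}=0$. On active components, (G1) forces $h_U=0$. Hence $Qz=x$. $\square$

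## E Proof of Theorem 3.8

**Admissibility.** Two leaders at scale $d$ are more than $3d$ apart, so their sets $T_t$ are more than $d>L$ apart. A connected subset of $J^+\cup S$ with $L+1$ vertices would have diameter at most $L$. It would contain at most $\ell$ indices from each scale and, by (G2), at most $\ell$ from $S$. That is at most $(m+1)\ell=L$ indices, a contradiction.

**Choosing a scale.** Fix a cluster of $S$ as in (G2). It has fewer than $m$ pairwise distances, and the $m$ intervals $(D_j/4,25D_j]$ are disjoint. So for some scale $d=D_j$, none of these distances lies in $(d/4,25d]$.

Being within distance $d/4$ is then an equivalence relation on the cluster. Call its classes *groups*. Each group has diameter at most $d/4$ and is more than $25d$ away from the rest of $S$. Doing this for every cluster partitions $S$ into groups.

Let $\hat x=Qz^0$, take $c$ from (11), and take $\nu_i$ from (G3). By Lemma 3.7,

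$$\sum_{i\in S}\nu_i\le C\tau\,e(J). \tag{14}$$

Fix a group $G$, its scale $d$, and an index $i\in G$. Put $u=Bx_G$.

**The local data are accurate.** We claim that

$$\|\Pi_U(y_t-u)\|\le\nu_i\qquad\text{for }t\in\mathcal B(i,4d),\ U\subseteq\mathcal B(i,5d),\ |U|\le L. \tag{15}$$

The cells of $H_t$ lie in $\mathcal B(i,14d)\subseteq\mathcal B(i,D)$. The family $H_t$ includes every cell inside $\mathcal B(i,6d)$, and hence every cell touching $U$. By (5), it suffices to show that $y_t-u=\Phi c_{[H_t]}$.

A component $W$ of $J\cup S$ is of one of three kinds.

- If $W$ meets $G$, it lies in $\mathcal B(i,d)$. Then $W$ and all components of $J$ inside it belong to $H_t$.
- If $W$ meets $S\setminus G$, it is more than $25d-L$ away from $i$. Then neither $W$ nor any component of $J$ inside it belongs to $H_t$.
- Otherwise $W$ is itself a component of $J$.

Summing over the components $W$ that belong to $H_t$, we obtain $\sum_WBx_W=u$ and $\sum_WB\hat x_W=\Phi z^0_{[H_t]}$. Thus

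$$\Phi c_{[H_t]}=\Phi z^1_{[H_t]}+\Phi z^0_{[H_t]}-u=y_t-u,$$

which proves (15).

**A large group has a leader.** Suppose that $\|u\|>8\sqrt L\,\nu_i$, and require $\tau\le1/(4\sqrt L)$. Let $T$ run over the components of $G$. By Theorem 3.4(b),

$$\|u\|^2=\sum_T\langle u,Bx_T\rangle\le2\sqrt L\,\|u\|\max_T\|\Pi_Tu\|.$$

By (15), some index of $G$ therefore has score at least $\|u\|/(2\sqrt L)-\nu_i$.

Now let $t\in\mathcal B(i,4d)$ be more than $L$ away from $G$. Every cell containing $t$ is separated from $G$. By Theorem 3.4(a) and (15), the score of $t$ is at most $\tau\|u\|+\nu_i$, which is strictly smaller.

The highest-ranked index $t$ in $\mathcal B(i,4d)$ is thus within $d/4+L\le d/2$ of $i$. Since $\mathcal B(t,3d)\subseteq\mathcal B(i,4d)$, it is a leader. Also $G\subseteq\mathcal B(t,d)$.

**The leader fits the group.** Put $y'=\Pi_{T_t\cup G}\,y_t$. By (15), $\|y'-u\|\le\nu_i$. The set $G$ was a candidate for $T_t$, so $\|\Pi_{T_t}y'\|\ge\|\Pi_Gy'\|$. Hence

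$$\operatorname{dist}(y',E_{T_t})\le\operatorname{dist}(y',E_G)\le\nu_i,$$

and so $\operatorname{dist}(u,E_{T_t})\le2\nu_i$.

**Summing over the groups.** For each group $G$ we now have a vector $x^G$, supported on at most $\ell$ indices of $J^+$, such that

$$\|B(x_G-x^G)\|\le8\sqrt L\,\nu_i .$$

For a large group it comes from the leader, and otherwise we take $x^G=0$.

The vector $x_G-x^G$ has at most $2\ell\le L$ nonzero entries. The components of $J^+\cup S$ divide its support into mutually separated sets. By Theorem 3.4(b), $\|x_G-x^G\|_{J^+}\le16L\nu_i$.

Distinct groups have distinct indices $i$. By the triangle inequality and (14),

$$e(J^+)\le\sum_G\|x_G-x^G\|_{J^+}\le16L\sum_{i\in S}\nu_i\le C\tau\,e(J).$$

The constant $C$ does not depend on $\tau$, so we may require $C\tau\le1/2$. $\square$
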